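# Sharp Regret Bounds for Search over Space Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as LaMCTS and LaP³ divide a search space into regions and decide adaptively which region to sample. For $K$ fixed regions in dimension $d$, Yang et al. proved a regret bound of order $K^{1/d}T^{1-1/d}(\ln T)^{1/d}$, assuming that a tail parameter of every region is $O(T^{-3})$. We remove this assumption and determine the minimax regret of their model to second order. For $d\ge3$ and regions of unit scale, it is

$$\tfrac{d}{d-1}\Gamma(1+\tfrac1d)\,T^{1-1/d}+\Theta_d\big(K^{1/p}T^{1-1/p}\big),\qquad p=3-2/d.$$

For $d=2$ the second term is $\Theta(\sqrt{KT}(\ln T)^{-1/4})$. Only the optimal region contributes to the leading term, and every other region is charged as if the dimension were $p<3$. Like the earlier bound, these results use each region's distribution of values up to an unknown shift. Without that information, we still remove the tail assumption and the logarithm in the leading term, and we show that the resulting rate is optimal.

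## 1 Introduction

Path planning and many other black-box problems ask for the maximum of a multimodal function $f$ on a high-dimensional space. LaMCTS [2] and LaP³ [1] learn a partition of the space and treat its regions as the arms of a bandit. To judge a partition, one needs to know how much each region adds to the cost of the search.

Yang et al. [1] gave the first answer for these methods. They measured how thinly the near-optimal values of a region are spread, called this its *dilution*, and bounded the regret of an upper confidence bound (UCB) rule on fixed regions. Their theorem leaves three issues:

- The dilution inequality must cover all but an $O(T^{-3})$ fraction of each region.
- The charge for a suboptimal region grows exponentially with $d$.
- There is no lower bound.

In this paper we address all three, with the same model and the same regret. Theorem 1 allows any tail parameter below one and replaces $d$ by $3-2/d$ outside the optimal region. Theorem 2 shows that its leading constant and its second-order rate are both optimal. Theorem 3 improves the earlier bound while using less information than the earlier rule. The main new ingredient is an index that is optimistic at first and pessimistic later, which makes the search settle on a single region.

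## 2 Search over Fixed Regions

We recall the model of [1]. There are $K$ regions $\Omega_1,\dots,\Omega_K$ of dimension $d\ge2$ and a budget of $T\ge\max(K,3)$ queries. Put
$$g_k^*=\sup_{\Omega_k}f,\qquad f^*=\max_k g_k^*=g^*_{k^*},\qquad \Delta_k=f^*-g_k^*,\qquad M=\sup f-\inf f.$$

At step $t$, a rule uses the values seen so far to choose a region $a_t$, and it observes $f$ at an independent random point of that region. A value from $\Omega_k$ has the form $g_k^*-Y_k$. We call $Y_k\ge0$ its *shortfall* and write $F_k(y)=\mathbb P[Y_k\ge y]$. If $g_t(\Omega_k)$ is the best value seen in $\Omega_k$ up to and including step $t$, the regret is
$$R(T)=\sum_{t=1}^T\big(f^*-g_t(\Omega_{a_t})\big).$$

**Definition 1 (dilution [1]).** Let $c_k>0$, $z_k\in[0,1)$ and $w_k=c_k(1-z_k)^{1/d}$. The region $\Omega_k$ is *$(z_k,c_k)$-diluted* if $F_k(y)\le1-(y/c_k)^d$ for $0\le y\le w_k$.

Given a threshold $\Delta_0>0$, a region is *good* if $\Delta_k\le\Delta_0$ and *bad* otherwise. Let $C_{\rm good}$ and $C_{\rm bad}$ be the $\ell_d$-norms of $(c_k)$ over these two classes. Theorem 1 of [1] states that if every $z_k\le\eta/T^3$, then UCB with radius $F_k^{-1}\big((\eta/T^3)^{1/n}\big)$ after $n$ visits satisfies

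$$\mathbb E R(T)=O\Big(C_{\rm good}\,T^{1-1/d}(\ln T)^{1/d}+M(C_{\rm bad}/\Delta_0)^d\ln T+KM\eta/T\Big).\tag{1}$$

We call a rule *shape-blind* if it knows only $T$, $d$ and the pairs $(z_k,c_k)$. We call it *shape-aware* if it also knows the functions $F_k$. The rule behind (1) is shape-aware, and valid pairs $(z_k,c_k)$ can be read off from the $F_k$. Neither kind of rule knows the maxima $g_k^*$.

## 3 A Sharp Analysis of Space Partitioning

### 3.1 Regret Bounds with Fixed Sub-Regions

Throughout, each $\Omega_k$ is $(z_k,c_k)$-diluted. The letter $C$ denotes absolute constants, and $C_d$ denotes constants that depend only on $d$. All proofs are in Appendix A.

We first bound the cost of searching one region. For independent shortfalls $Y_{k,1},Y_{k,2},\dots$, define
$$\xi_k(n)=\min(w_k,Y_{k,1},\dots,Y_{k,n}),\qquad \Phi_k=\sum_{n=1}^T\mathbb E\,\xi_k(n),\qquad \kappa_d=\tfrac d{d-1}\Gamma(1+\tfrac1d).$$
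Spending the whole budget in $\Omega_k$ has expected regret at least $T\Delta_k+\Phi_k$.

**Lemma 1.** For all $y\ge0$, $\mathbb P[\xi_k(n)>y]\le e^{-n(y/c_k)^d}$. Consequently $(\mathbb E\,\xi_k(n)^2)^{1/2}\le c_kn^{-1/d}$ and $\Phi_k\le\kappa_dc_kT^{1-1/d}$.

Let $b_k$ be the least positive integer with $z_k^{b_k}\le T^{-3}$, and let $W=M\sum_kb_k$. For an exponent $q$ and a positive vector $v$, put
$$B_q(v)=\Big(\sum_{k\text{ good}}v_k^q\Big)^{1/q}T^{1-1/q}+\ln T\sum_{k\text{ bad}}\Delta_k\Big(\frac{v_k}{\Delta_k}\Big)^q .$$

**Theorem 1.** Let $p=3-2/d$, $s_k=c_k/(1-z_k)$ and $\theta=(K/T)^{1-2/p}$. There is a shape-aware rule such that, for every $\Delta_0$,
$$\mathbb E R(T)\le(1+C\theta)\,\Phi_{k^*}+C\,B_p(s)+CW .$$

Next we identify the minimax regret. Let $\mathcal R(K,T)$ be the infimum over shape-aware rules of the supremum of $\mathbb ER(T)$ over instances in which all regions are $(0,c)$-diluted and $M\le2c$.

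**Theorem 2.** Let $K\ge2$. If $d\ge3$ and $T\ge C_dK$, then
$$\mathcal R(K,T)=\kappa_d\,c\,T^{1-1/d}+\Theta_d\Big(c\,K^{\frac d{3d-2}}\,T^{\frac{2d-2}{3d-2}}\Big).$$
If $d=2$ and $T\ge CK^2$, then
$$\mathcal R(K,T)=c\sqrt{\pi T}+\Theta\big(c\sqrt{KT}\,(\ln T)^{-1/4}\big).$$

Finally we drop the knowledge of $F_k$.

**Theorem 3.** There is a shape-blind rule such that, for every $\Delta_0$,
$$\mathbb ER(T)\le C\,B_d(c)+CW.$$
Conversely, for all $c_1,\dots,c_K$ and every shape-blind rule, there is an instance with $(0,c_k)$-diluted regions and $M\le\|c\|_dT^{-1/d}$ on which
$$\mathbb ER(T)\ge\tfrac d{d+1}(d+1)^{-1/d}\,\|c\|_d\,T^{1-1/d}\ge\tfrac13\|c\|_d\,T^{1-1/d}.$$

### 3.2 Implications of Theorems 1–3

**Comparison with the earlier bound.** If $z_k\le\eta/T^3$ and $T\ge\eta$, then $W\le2KM$. Theorem 3 then gives (1) without the factor $(\ln T)^{1/d}$ and with $\Delta_k$ in place of $M$, up to an additive $O(KM)$.

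This additive term is unavoidable, and (1) must also be read with it. Suppose $f$ is almost constant on each region and one random region lies about $M$ above the others. Then every rule loses order $KM$, however small the $c_k$ are.

**An effective dimension below three.** In (1), a bad region is charged $(c_k/\Delta_0)^d$. In Theorem 1 the exponent is below three in every dimension. The reason is that the best of $n$ values locates $g_k^*$ only to within about $c_kn^{-1/d}$. Given $F_k$, an average locates it to within about $s_kn^{-1/2}$. Accuracy $\epsilon$ therefore takes $n=(s_k/\epsilon)^2$ visits, whose shortfalls cost about $c_kn^{1-1/d}\le\epsilon(s_k/\epsilon)^p$.

**What a partition should achieve.** For shape-blind rules, Theorem 3 shows that the $\ell_d$-norm used in [1] is the right worst-case measure of a partition. For shape-aware rules with $d\ge3$, only the region containing the optimum matters to first order as $T$ grows. Additional regions cost a second-order amount, which Theorem 2 determines up to a constant.

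**Lipschitz regions.** Suppose $f$ is Lipschitz on $\Omega_k$, sampling is uniform, and a ball around the maximizer fills a fraction $\pi_k$ of $\Omega_k$. Corollary 1 of [1] gives dilution with $z_k=1-\pi_k$. Applying (1) with these parameters requires $\pi_k\ge1-\eta/T^3$. Theorems 1 and 3 apply to every $\pi_k>0$, with $b_k\le1+3\ln T/\pi_k$.

### 3.3 Related Work and Limitations

The model is a max $K$-armed bandit [3, 4] with a cumulative criterion. David and Shimkin [5] study PAC sample complexity under a known lower bound on the tails, which is the shape-blind information. Huang et al. [6] and Balef et al. [7] analyze UCB rules built on the best observed value, and they measure the best value found by the end. For tails of order $y^d$, the bounds in [5] and [6] allow order $\Delta_k^{-d}$ visits to a suboptimal arm, times a logarithm. We know of no earlier improvement of (1) and no earlier lower bound for $R(T)$.

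The need to concentrate on one arm also arises in rested bandits whose arms improve with use [8, 9]. The closest of these models is that of Cella et al. [8], which has power-law losses and a terminal criterion. Ozbay and Kamble [10] maximize the largest total reward of a single arm and obtain regret $K^{1/3}T^{2/3}$ up to logarithms. This is the limit of our second-order rate as $d\to\infty$.

Our proofs borrow several ideas:

- successive elimination [11];
- a truncated logarithmic bonus, as in MOSS [12];
- a bonus of order $1/n$, as in [13];
- the analysis of an index through its running minimum, as in Weber's proof of the Gittins theorem [14].

As in [1], the regions are fixed, $f$ is deterministic and $T$ is known. Exact knowledge of $F_k$ is an idealization, so Theorem 3 is the result closer to practice. We have not optimized the constants $C$ and $C_d$, and we do not claim that the factor $\ln T$ on bad regions is optimal.

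## 4 Rules for Selecting Regions

Both rules run in stages. Each stage draws fresh samples, and the rule stops when the budget is spent. Let $L=3\ln T$.

Both begin with a **warm-up** that samples each $\Omega_k$ exactly $b_k$ times and records the best value $G_k$. The warm-up *succeeds* if $G_k>g_k^*-w_k$ for every $k$.

### 4.1 The Shape-Aware Rule

**Definition 2.** An *estimator of scale $s$* for $\Omega_k$ is a sequence of functions $\hat g_k(n)$ of the first $n$ fresh values from $\Omega_k$, nondecreasing in each value, such that for all $u,x>0$,
$$\mathbb P\big[\exists n\ge1:\ |\hat g_k(n)-g_k^*|\ge x+u/n\big]\le2e^{-2ux/s^2}.\tag{2}$$

Replacing $(x,u)$ by $(x/2,jx/2)$ gives
$$\mathbb P\big[\exists n\ge j:\ |\hat g_k(n)-g_k^*|\ge x\big]\le2e^{-jx^2/(2s^2)}.\tag{3}$$

The function $h_k(v)=\mathbb E(v-Y_k)_+$ is determined by $F_k$ and is invertible on $[w_k,\infty)$. For fresh values $X_1,X_2,\dots$ from $\Omega_k$, set
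$$\hat g_k(n)=G_k-w_k+h_k^{-1}\Big(\max\Big\{h_k(w_k),\ \frac1n\sum_{i\le n}(X_i-G_k+w_k)_+\Big\}\Big).\tag{4}$$

**Lemma 2.** Conditionally on any successful warm-up, (4) is an estimator of scale $s_k$.

The main stage is **Commit**$(A,\epsilon)$, where $A$ is a set of regions. Let $m_k=\lceil(s_k/\epsilon)^2\rceil$. Give region $k\in A$ the index $U_k(0)=\infty$ and, after $n\ge1$ visits in this stage,
$$U_k(n)=\hat g_k(n)-\frac{\Phi_k}T+\epsilon\Big[\frac{m_k}n-\Big(\frac{m_k}n\Big)^{1/4}\Big].$$
Each step visits the region with the largest index, and ties go to the smallest label.

The bracket is positive for $n<m_k$. Later it tends to zero from below, more slowly than the estimation error. Each index therefore reaches its minimum after about $m_k$ visits, and the region with the highest minimum eventually takes all remaining steps.

**Lemma 3.** Suppose each $k\in A$ has already produced a value above $g_k^*-w_k$ and has an estimator of scale $s_k$, where the $s_k$ are now any positive numbers. Then the expected regret of at most $T$ steps of Commit$(A,\epsilon)$ is at most
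$$\Big(1+\frac CT\sum_{k\in A}m_k\Big)\Big(\min_{k\in A}(T\Delta_k+\Phi_k)+CT\epsilon\Big)+C\sum_{k\in A}c_km_k^{1-1/d}+KM .$$

The full rule discards clearly bad regions before committing.

> **Algorithm 1.** Run the warm-up. Set $A_0=\{1,\dots,K\}$ and $\epsilon_\ell=2^{-\ell}\max_ks_k$. Define $\chi$ by $L\chi^{p-1}=T^{1-1/p}$. For phases $\ell=0,1,2,\dots$:
>
> 1. Let $S_\ell=(\sum_{k\in A_\ell}s_k^p)^{1/p}$. If $\ell\ge1$ and $S_\ell\ge\chi\epsilon_\ell$, run Commit$(A_\ell,S_\ell T^{-1/p})$ for the rest of the budget.
> 2. Otherwise estimate $g_k^*$ for each $k\in A_\ell$. If $s_k\le\epsilon_\ell$, use $G_k$. If not, apply (4) to a fresh batch of $\lceil2L(s_k/\epsilon_\ell)^2\rceil$ values.
> 3. Let $A_{\ell+1}$ consist of the regions in $A_\ell$ whose estimate is within $2\epsilon_\ell$ of the largest estimate.

### 4.2 The Shape-Blind Rule

For a nondecreasing function $r\ge0$, the stage **UCB**$(A,r)$ first visits each region of $A$ once. Every later step, called an *index step*, visits a region $k\in A$ that maximizes its best value so far plus $r(x_k)$. Here $x_k=c_kn_k^{-1/d}$, and $n_k$ counts the earlier visits to $\Omega_k$ in this stage.

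The rule uses a short first run to choose the resolution of a second run.

> **Algorithm 2.** Run the warm-up. Set $\Lambda=(2L)^{1/d}$, $t_0=\lceil T\Lambda^{-d/(d-1)}\rceil$ and $T_0=\max(K,t_0)$.
>
> 1. Run UCB on all regions with $r(x)=\Lambda x$. If $d\ge\ln L$, continue to the end of the budget. Otherwise stop after $T_0$ index steps.
> 2. Find an index step at which the chosen region had the smallest $x_k$, and call that value $x_0$. Let $A$ consist of the regions that had $x_k\le2dx_0$ at that step. Set $\epsilon=d^{-2}x_0(T_0/T)^{1/d}$.
> 3. Run UCB$(A,r)$ with $r(x)=x\,\big(4d\ln_+(x/\epsilon)\big)^{1/d}$ for the rest of the budget.

## 5 Conclusion

We have determined the minimax regret of the fixed-region model of [1] to second order in every dimension $d\ge2$, and our upper bounds need no smallness assumption on $z_k$. The results separate the cost of searching the optimal region from the cost of finding it. The first is governed by $d$. The second is governed by $3-2/d$ when the shapes $F_k$ are known, and by $d$ when they are not. Extending these bounds to partitions that are relearned during the search remains open.

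## References

[1] K. Yang, T. Zhang, C. Cummins, B. Cui, B. Steiner, L. Wang, J. E. Gonzalez, D. Klein and Y. Tian. Learning space partitions for path planning. NeurIPS, 2021.

[2] L. Wang, R. Fonseca and Y. Tian. Learning search space partition for black-box optimization using Monte Carlo tree search. NeurIPS, 2020.

[3] V. Cicirello and S. Smith. The max K-armed bandit: a new model of exploration applied to search heuristic selection. AAAI, 2005.

[4] A. Carpentier and M. Valko. Extreme bandits. NeurIPS, 2014.

[5] Y. David and N. Shimkin. PAC lower bounds and efficient algorithms for the max K-armed bandit problem. ICML, 2016.

[6] Z. Huang, D. Z. Huang, T. Xiao, D. Ma, Z. Ming, H. Shi and Y. Wen. Improving Monte Carlo tree search for symbolic regression. NeurIPS, 2025.

[7] A. Rezaei Balef, C. Vernade and K. Eggensperger. Put CASH on bandits: a max K-armed problem for automated machine learning. NeurIPS, 2025.

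[8] L. Cella, C. Gentile and M. Pontil. Online model selection: a rested bandit formulation. arXiv:2012.03522.

[9] A. M. Metelli, F. Trovò, M. Pirola and M. Restelli. Stochastic rising bandits. ICML, 2022.

[10] E. Ozbay and V. Kamble. Maximal objectives in the multi-armed bandit with applications. arXiv:2006.06853.

[11] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.

[12] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.

[13] W. Cowan and M. N. Katehakis. Asymptotic behavior of minimal-exploration allocation policies: almost sure, arbitrarily slow growing regret. arXiv:1505.02865.

[14] R. Weber. On the Gittins index for multiarmed bandits. Annals of Applied Probability, 1992.

## A Proofs

We use three classical facts.

- *Hoeffding's lemma.* A centered variable $\zeta$ with values in an interval of length $2s$ satisfies $\mathbb Ee^{\lambda\zeta}\le e^{\lambda^2s^2/2}$ for all real $\lambda$.
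- *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches level $y$ with probability at most $1/y$.
- *Harris's inequality.* A bounded coordinatewise nondecreasing function and a bounded coordinatewise nonincreasing function of independent real variables have nonpositive covariance.

We also use $\sum_{j\le n}j^{-1/d}\le\frac d{d-1}n^{1-1/d}\le2n^{1-1/d}$.

Each step has regret in $[0,M]$, so cutting a stage short only lowers its regret. The warm-up costs at most $W$ and fails with probability at most $\sum_kz_k^{b_k}\le T^{-2}$. Since $KM\le W$, in the upper bounds we may condition on a successful warm-up and discard events of probability $O(T^{-2})$.

In each stage, we give every region its own infinite sequence of independent shortfalls. The $n$-th visit to $\Omega_k$ in that stage then has regret at most $\Delta_k+\xi_k(n)$.

### A.1 Proof of Lemma 1

For $y\ge w_k$ the probability is zero. For $y<w_k$ it is at most $F_k(y)^n\le e^{-n(y/c_k)^d}$. Integration gives
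$$\mathbb E\,\xi_k(n)^j\le\Gamma(1+j/d)\,(c_kn^{-1/d})^j\qquad(j=1,2).$$
Since $\Gamma\le1$ on $[1,2]$, the second-moment bound follows. Summing the first moments over $n$ bounds $\Phi_k$. ∎

### A.2 Proof of Lemma 2

Let $\zeta_i$ be i.i.d. variables with $\mathbb Ee^{\pm\lambda\zeta_i}\le e^{\lambda^2s^2/2}$ at $\lambda=2x/s^2$. Then both processes $\exp\big(\lambda(\pm\sum_{i\le n}\zeta_i-nx)\big)$ are supermartingales. Ville's inequality gives
$$\mathbb P\Big[\exists n:\ \Big|\frac1n\sum_{i\le n}\zeta_i\Big|\ge x+\frac un\Big]\le2e^{-2ux/s^2}.\tag{5}$$

Drop the subscript $k$ and let $v^*=g^*-G+w\in[w,2w)$. The variables $V_i=(X_i-G+w)_+=(v^*-Y_i)_+$ lie in $[0,2w]$ and have mean $h(v^*)$. For $v\ge v'\ge w$,
$$h(v)-h(v')\ge(v-v')\,\mathbb P[Y\le w]\ge(1-z)(v-v').$$
Hence $|\hat g(n)-g^*|\le|\frac1n\sum_{i\le n}\zeta_i|$, where $\zeta_i=(V_i-h(v^*))/(1-z)$. These variables lie in an interval of length $2w/(1-z)\le2s$, so Hoeffding's lemma and (5) give (2). Monotonicity is clear from (4). ∎

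### A.3 Proof of Lemma 3

Run the stage for $T$ steps, and let $N_k$ be the number of visits to $\Omega_k$. Put $\mu_k=g_k^*-\Phi_k/T$, and let $o$ maximize $\mu_k$ over $A$. Write $\rho=f^*-\mu_o$, so that $T\rho=\min_{k\in A}(T\Delta_k+\Phi_k)$.

With $e_k(n)=\hat g_k(n)-g_k^*$ and $\beta(v)=v^{-1}-v^{-1/4}$, we have
$$U_k(n)=\mu_k+e_k(n)+\epsilon\,\beta(n/m_k).$$
Let $I_k=\inf_{n\ge1}U_k(n)$, taken over the whole infinite sequence of samples. By (3), $U_k(n)\to\mu_k$ almost surely, so $I_k\le\mu_k$.

**Step 1: the infimum is attained early.** Fix an integer $v\ge16$ and put $x=\epsilon v^{-1/4}/8$. Then $\epsilon\beta(v)\le-7x$, while $\epsilon\beta(n/m_k)\ge-4x$ for $n\ge16vm_k$.

By (3), outside an event of probability $2e^{-\sqrt v/128}$, we have $|e_k(n)|<x$ for all $n\ge vm_k$. In that case $U_k(vm_k)<\mu_k-6x$, whereas $U_k(n)>\mu_k-5x$ for all $n\ge16vm_k$.

So $I_k$ is almost surely attained, and the first minimizer $\tau_k$ satisfies $\mathbb P[\tau_k\ge16vm_k]\le2e^{-\sqrt v/128}$. Therefore
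$$\mathbb E\tau_k\le\sum_{n\ge1}\mathbb P[\tau_k\ge n]^{1/2}\le Cm_k .$$
Apply Cauchy–Schwarz and Lemma 1, and split the sum at $m_k$:
$$\mathbb E\sum_{n\le\tau_k}\xi_k(n)\le\sum_{n\ge1}c_kn^{-1/d}\,\mathbb P[\tau_k\ge n]^{1/2}\le Cc_km_k^{1-1/d}.\tag{6}$$

**Step 2: the index of $o$ stays high.** Let $Z=\mu_o-I_o\ge0$. The AM–GM inequality gives $v^{-1/4}\le\frac1{4v}+\frac34$, so $\beta(v)\ge\frac1{2v}-1$ for all $v>0$. Thus $Z>\epsilon+x$ implies $|e_o(n)|>x+\epsilon m_o/(2n)$ for some $n$. By (2), this has probability at most $2e^{-x/\epsilon}$. Hence $\mathbb EZ\le3\epsilon$.

**Step 3: the winning region.** Let $J$ be the smallest label that maximizes $I_k$. Then $\mu_J\ge I_J\ge I_o=\mu_o-Z$.

Fix $k$ and condition on all samples except $Y_{k,1},\dots,Y_{k,T}$. The indicator of $\{J=k\}$ is nonincreasing in these variables, because the estimator is monotone. The sum $\sum_{n\le T}\xi_k(n)$ is nondecreasing in them. Harris's inequality gives
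$$\mathbb E\Big[\mathbf 1_{\{J=k\}}\sum_{n\le T}\xi_k(n)\Big]\le\mathbb P[J=k]\,\Phi_k .$$
The visits to $J$ therefore have expected regret at most
$$\mathbb E[T\Delta_J+\Phi_J]=T\,\mathbb E[f^*-\mu_J]\le T\rho+3T\epsilon.$$

**Step 4: the other regions.** Let $k\ne J$. After $\tau_k$ visits, its index is $I_k$. The index of $J$ is always at least $I_J\ge I_k$, and $J<k$ if $I_J=I_k$. So $k$ is never chosen again, and $N_k\le\tau_k$. The shortfall part of its regret is thus bounded by (6).

It remains to bound $\sum_{k\ne J}N_k\Delta_k$. Let $Q_k=\sup_nn(|e_k(n)|-\epsilon)_+$. Integrating (2) over $u$ gives $\mathbb EQ_k\le s_k^2/\epsilon\le\epsilon m_k$.

If $n=N_k-1\ge1$, the last visit to $k$ shows that $U_k(n)\ge I_o=\mu_o-Z$. Hence
$$n(\mu_o-\mu_k)\le n(Z+\epsilon)+Q_k+\epsilon m_k.$$
Use $\Delta_k\le M$ for the first visit and $\Delta_k\le\rho+\mu_o-\mu_k$ for the others. This gives
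$$\sum_{k\ne J}N_k\Delta_k\le KM+T(Z+\epsilon)+\sum_{k\in A}(\rho\tau_k+Q_k+\epsilon m_k).$$
The right side has mean at most $KM+4T\epsilon+C(\rho+\epsilon)\sum_{k\in A}m_k$. Adding Step 3 and (6) proves the lemma. ∎

### A.4 Proof of Theorem 1

We analyze Algorithm 1. Call an estimate in phase $\ell$ *accurate* if its error is at most $\epsilon_\ell$. The estimate $G_k$ is accurate whenever it is used, since $w_k\le s_k$. At most $T$ batches are started, and by (3) each is inaccurate with conditional probability at most $2T^{-3}$.

It therefore suffices to bound the regret of phases that begin with all earlier estimates accurate. This condition is determined before the phase draws its samples, so we may bound each phase by its conditional expectation. Phase $0$ draws no samples. In any such phase $\ell\ge1$,
$$k^*\in A_\ell,\qquad \Delta_k\le4\epsilon_{\ell-1}=8\epsilon_\ell\quad\text{for all }k\in A_\ell.$$

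Put
$$S_{\rm g}=\Big(\sum_{k\text{ good}}s_k^p\Big)^{1/p},\qquad P_\ell=L\epsilon_\ell^{1-p}\sum_{k\in A_\ell\text{ bad}}s_k^p.$$
Since $2\le p<3$, summing geometric series over these phases gives
$$\sum_\ell P_\ell\le128L\sum_{k\text{ bad}}s_k^p\Delta_k^{1-p}\le CB_p(s).\tag{7}$$

**Elimination phases.** A batch is drawn only if $s_k>\epsilon_\ell$, and its size is $n\le3L(s_k/\epsilon_\ell)^2$. Since $2(1-1/d)=p-1$, its conditional expected regret is at most
$$8\epsilon_\ell n+2c_kn^{1-1/d}\le30Ls_k^p\epsilon_\ell^{1-p}.$$
The bad regions are covered by (7).

An elimination phase with $\ell\ge1$ has $S_\ell<\chi\epsilon_\ell$. The good regions therefore contribute at most
$$30L\sum_\ell\epsilon_\ell^{1-p}\min(S_{\rm g},\chi\epsilon_\ell)^p\le120L\chi^{p-1}S_{\rm g}=120\,S_{\rm g}T^{1-1/p},$$
where we split the sum at $\epsilon_\ell=S_{\rm g}/\chi$.

**The final phase.** Suppose Commit starts in phase $\ell$, with $\epsilon=S_\ell T^{-1/p}$. Then $\sum_{A_\ell}(s_k/\epsilon)^p=T$. Hölder's inequality and $K\le T$ give
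$$\sum_{A_\ell}m_k\le K+K^{1-2/p}T^{2/p}\le2\theta T$$
and
$$\sum_{A_\ell}c_km_k^{1-1/d}\le\sum_{A_\ell}\big(s_k+s_k^p\epsilon^{1-p}\big)\le2S_\ell T^{1-1/p}.$$
By Lemmas 2 and 3, the phase costs at most $(1+C\theta)\Phi_{k^*}+CS_\ell T^{1-1/p}+KM$.

If $S_\ell^p\le2S_{\rm g}^p$, then $S_\ell T^{1-1/p}\le2B_p(s)$. Otherwise the bad regions carry at least half of $S_\ell^p$, and $\chi\le S_\ell/\epsilon_\ell$ gives
$$S_\ell T^{1-1/p}=LS_\ell\chi^{p-1}\le LS_\ell^p\epsilon_\ell^{1-p}\le2P_\ell .$$
This is again covered by (7). ∎

### A.5 Proof of Theorem 2

By scaling, assume $c=1$. Write $\mathcal E=K^{1/p}T^{1-1/p}$ if $d\ge3$, and $\mathcal E=\sqrt{KT}(\ln T)^{-1/4}$ if $d=2$. Note that $1/p=d/(3d-2)$ and $\kappa_2=\sqrt\pi$.

**Upper bound for $d\ge3$.** Apply Theorem 1 with every region good. Then $B_p(s)=\mathcal E$ and $W\le2K\le2\mathcal E$. Since $1+1/d\ge3/p$,
$$\theta\,\Phi_{k^*}\le2T(K/T)^{1+1/d-2/p}\le2\mathcal E.$$
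Lemma 1 bounds the remaining term $\Phi_{k^*}$.

**Upper bound for $d=2$.** We construct an estimator of smaller scale. Put $\omega=T^{-1/16}$ and use a warm-up of $\lceil L/\omega^2\rceil$ samples per region. Since $K\le\sqrt T$, this costs at most $C\mathcal E$. With probability at least $1-T^{-2}$, it gives $G_k>g_k^*-\omega$ for all $k$. Condition on such a warm-up and drop the subscript $k$.

Let $v^*=G+2\omega-g^*\in(\omega,2\omega]$, and define
$$V_i=\frac1{G+2\omega-X_i}=\frac1{v^*+Y_i},\qquad h(v)=\mathbb E\frac1{v+Y},\qquad \nu=\mathbb E\frac1{(2\omega+Y)^2}.$$
On $[\omega,2\omega]$ we have $h'\le-\nu$. Dilution gives
$$\nu\ge\int_0^1\frac{2y\,dy}{(2\omega+y)^2}\ge\frac12\ln\frac1{2\omega}\ge\frac{\ln T}C.$$

Clip the average of $V_1,\dots,V_n$ to $[h(2\omega),h(\omega)]$, call the result $\bar V_n$, and set $\hat g(n)=G+2\omega-h^{-1}(\bar V_n)$. This is nondecreasing in each $X_i$. With $\zeta_i=(V_i-h(v^*))/\nu$,
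$$|\hat g(n)-g^*|\le\min\Big\{\omega,\ \Big|\frac1n\sum_{i\le n}\zeta_i\Big|\Big\},\qquad|\zeta_i|\le\frac1{\omega\nu},\qquad\mathbb E\zeta_i^2\le\frac4\nu .$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\lambda\zeta_i}\le e^{4\lambda^2/\nu}$ for $|\lambda|\le\omega\nu$.

Take $s^2=8/\nu$. For $x\le\omega$ we have $2x/s^2\le\omega\nu$, so (5) gives (2). For $x>\omega$, the event in (2) is empty. Every region thus has an estimator with $s^2\le C/\ln T$.

Run Commit on all regions with $\epsilon=\mathcal E/T$. Then $m_k\le CT/(K\sqrt{\ln T})$, and Lemmas 1 and 3 bound the regret by $\sqrt{\pi T}+C\mathcal E$.

**The hard shape.** Now let $d\ge2$. Give every region the shortfall distribution function
$$H(y)=y^d+y^{2d}(1-y^d)(3-2y^d),\qquad0\le y\le1.$$
A quantile transform realizes this law under uniform sampling on a cube. We have $y^d\le H(y)\le y^d+3y^{2d}$, so the regions are $(0,1)$-diluted.

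Let $\Psi(n)=\sum_{j\le n}\mathbb E\,\xi_1(j)$. We claim that
$$\Psi(T)\ge\kappa_dT^{1-1/d}-C_d.\tag{8}$$
If $u=H(y)$, then $u\le y^d(1+3u)$, so $y\ge u^{1/d}-3u^{1+1/d}$. The variable $u_j=H(\xi_1(j))$ is the minimum of $j$ uniform variables. Log-convexity of $\Gamma$ gives
$$\mathbb Eu_j^{1/d}=\frac{\Gamma(1+1/d)\,\Gamma(j+1)}{\Gamma(j+1+1/d)}\ge\Gamma(1+1/d)\,(j+1)^{-1/d}.$$
Also,
$$\sum_{j\ge1}\mathbb Eu_j^{1+1/d}=(1+\tfrac1d)\int_0^1u^{1/d}\sum_{j\ge1}(1-u)^j\,du\le d+1.$$
Summing over $j\le T$ proves (8).

The density of $H$ is $d\,y^{d-1}(1-y^d)^2(1+8y^d)$. Its square root $\psi$, extended by zero, is absolutely continuous, and $|\psi'(y)|\le C_dy^{(d-3)/2}$ on $(0,1)$. For a shift $0<\delta\le1/2$, bound the contribution of $y\le\delta$ by $2H(2\delta)$, and apply Cauchy–Schwarz for $y>\delta$. This gives
$$\|\psi(\cdot+\delta)-\psi\|_2^2\le C_d\Big(\delta^d+\delta^2\int_\delta^1y^{d-3}dy\Big).\tag{9}$$
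The total variation distance between $m$ samples and their shift by $\delta$ is at most $\sqrt m\,\|\psi(\cdot+\delta)-\psi\|_2$.

Choose
$$m=\lceil(T/K)^{2/p}\rceil,\quad\Delta=\frac{\alpha_d}{\sqrt m}\qquad(d\ge3),$$
$$m=\Big\lceil\frac T{K\sqrt{\ln T}}\Big\rceil,\quad\Delta=\frac{\alpha_2}{\sqrt{m\ln T}}\qquad(d=2).$$
By (9), a small enough $\alpha_d\in(0,1/4]$ makes this distance at most $1/4$ for $\delta=2\Delta$. Both $T\Delta$ and $Km^{1-1/d}$ are at least $\mathcal E/C_d$.

Put $\sigma=128^d$, $\gamma=(256\sigma)^{-2}$ and $n_0=\sigma Km$. The hypotheses on $T$ ensure that $n_0\le T/2$.

**The instances.** In instance $1$, let $g_1^*=0$ and $g_k^*=-\Delta$ for $k\ge2$. Instance $k\ge2$ differs from it only in that $g_k^*=+\Delta$. All instances have $M\le2$ and the same functions $F_k$. Fix a rule, write $\mathbb P_k$ for its law on instance $k$, and let $N_k$ count its visits to $\Omega_k$.

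Let $y_t$ be the smallest shortfall seen in region $a_t$ by step $t$. Let $y_t'\le y_t$ be the smallest shortfall seen in any region by then. All regions have the same shortfall law, so the shortfalls in time order are i.i.d. under every rule. Hence
$$\mathbb ER(T)=\Psi(T)+\mathbb E\sum_t\Delta_{a_t}+\mathbb E\sum_t(y_t-y_t'),\tag{10}$$
and every summand is nonnegative. We show that, on some instance, one of the last two terms is at least $\mathcal E/C_d$.

*Case 1: $\mathbb P_1[N_1<T/2]\ge\gamma$.* The middle term of (10) is at least $\gamma T\Delta/2$ on instance $1$.

*Case 2: $\mathbb P_1[N_k\le m]\ge1/2$ for some $k\ge2$.* This event is determined by the first $m$ values of region $k$, the values of the other regions, and the rule's own randomness. Hence $\mathbb P_k[N_k\le m]\ge1/4$. The middle term is at least $T\Delta/8$ on instance $k$.

*Case 3: neither holds.* Work on instance $1$. Let $\mathcal T$ consist of the steps that are among the first $n_0$ visits to region $1$ or the first $m$ visits to another region. We have $|\mathcal T|\le n_0+Km\le T$, and $y_t'$ is nonincreasing. By Lemma 1,
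$$\mathbb E\sum_{t\in\mathcal T}y'_t\le\Psi(n_0+Km)\le\Psi(n_0)+Km\,n_0^{-1/d}\le\Psi(n_0)+\tfrac1{128}Km^{1-1/d}.$$

Next we bound $\mathbb E\sum_{t\in\mathcal T}y_t$ from below. Since $\mathbb P_1[N_1<n_0]<\gamma$, Cauchy–Schwarz and Lemma 1 show that region $1$ contributes at least
$$\Psi(n_0)-2n_0^{1-1/d}\sqrt\gamma\ge\Psi(n_0)-\tfrac1{128}Km^{1-1/d}.$$

For $k\ge2$, put $y=(16m)^{-1/d}$. Then $\mathbb P[\xi_k(m)<y]\le mH(y)\le1/4$. So with probability at least $1/4$, both $N_k>m$ and $\xi_k(m)\ge y$ hold. Region $k$ therefore contributes at least $my/4\ge m^{1-1/d}/16$.

Since $K-1\ge K/2$, the last term of (10) is at least
$$\big(\tfrac1{32}-\tfrac2{128}\big)Km^{1-1/d}=\tfrac1{64}Km^{1-1/d}.$$

In every case, $\mathcal R(K,T)\ge\Psi(T)+\mathcal E/C_d$. For large enough constants in the hypotheses on $T$, the second term absorbs the constant in (8). ∎

### A.6 Proof of Theorem 3

**Preliminaries.** Write $B=B_d(c)$ and $\Sigma=\sum_{k\text{ bad}}c_k^d\Delta_k^{1-d}$. We use two counting facts. Both follow because $c_kn^{-1/d}\ge x$ exactly when $n\le(c_k/x)^d$.

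- (a) For a set $D$ of regions, the $j$-th largest of the numbers $c_kn^{-1/d}$, with $k\in D$ and $n\ge1$, is at most $(\sum_Dc_k^d)^{1/d}j^{-1/d}$.
- (b) For fixed $k$, the numbers $c_kn^{-1/d}$ that are at least $x$ sum to at most $2c_k^dx^{1-d}$.

In a stage UCB$(A,r)$ with $k^*\in A$, let
$$Z=\max_{n\le T}\big(\xi_{k^*}(n)-r(c_{k^*}n^{-1/d})\big)_+ .$$
The index of $k^*$ is always at least $f^*-Z$. Hence an index step $t$ that visits region $k$ satisfies
$$\Delta_k\le f^*-g_t(\Omega_k)\le Z+r(x_k).\tag{11}$$

**The first run.** By Lemma 1, outside an event of probability $T^{-2}$,
$$\xi_{k^*}(n)\le2^{-1/d}\Lambda\,c_{k^*}n^{-1/d}\quad\text{for all }n\le T.\tag{12}$$
Assume (12), so that $Z=0$. By (11), a visit to region $k$ has $x_k\ge\Delta_k/\Lambda$. Apply (a) to the good regions and (b) to the bad ones. Over the first $t$ index steps,
$$\text{regret}\le\sum\Lambda x_k\le2\Lambda C_{\rm good}\,t^{1-1/d}+4L\Sigma,\tag{13}$$
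where the sum runs over the regions chosen at those steps. If $d\ge\ln L$, then $\Lambda\le\sqrt2\,e$ and we are done.

Now let $d<\ln L$. Since $\Lambda^{d/(d-1)}\le2L\le3T$,
$$T^{1-1/d}\le\Lambda t_0^{1-1/d}\le4T^{1-1/d}.$$
The first run costs at most $2KM$ if $T_0=K$, and at most $KM+CB$ otherwise.

If the budget is not yet spent, the sum in (13) with $t=T_0$ is at least $\Lambda x_0T_0$. Therefore
$$d^2T\epsilon=x_0T_0^{1/d}T^{1-1/d}\le2C_{\rm good}T^{1-1/d}+4L\Sigma\le CB.\tag{14}$$

At the step that defines $x_0$, the chosen index is at most $f^*+\Lambda x_0$. By (12), the index of $k^*$ is at least $f^*+(1-2^{-1/d})\Lambda x_{k^*}$. Since $1-2^{-1/d}\ge1/(2d)$, it follows that $k^*\in A$.

At the same step, $\sum_Ac_k^d=\sum_An_kx_k^d\le2T_0(2dx_0)^d$. Thus
$$\Big(\sum_{k\in A}c_k^d\Big)^{1/d}\le3d^3\epsilon\,T^{1/d}.\tag{15}$$

**The second run.** Condition on the first run. We bound $\mathbb EZ$ by grouping $n$ into blocks $[2^i,2^{i+1})$. For one block, put $x=c_{k^*}2^{-i/d}$ and $y=r(2^{-1/d}x)$. Its contribution to $\mathbb EZ$ is at most
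$$\mathbb E\big(\xi_{k^*}(2^i)-y\big)_+\le\int_0^\infty e^{-((y+u)/x)^d}du\le xe^{-(y/x)^d}.$$
By the definition of $r$, the last expression equals
$$x\min\{1,4(\epsilon/x)^{2d}\}\le4\min\{x,\epsilon^2/x\}.$$
The values of $x$ form a geometric sequence with ratio $2^{-1/d}$, so $\mathbb EZ\le16d\epsilon$.

By (11) and (14), the index steps with $r(x_k)\le dZ$ have total expected regret at most $(1+d)T\,\mathbb EZ\le CB$. At every other index step, both the regret and $\Delta_k$ are at most $(1+1/d)\,r(x_k)$. It remains to sum $r(x_k)$ over those steps.

For the good regions, (a) and (15) bound the sum by
$$C_{\rm good}\sum_{j\le T}j^{-1/d}\big(4d\ln(3d^3)+4\ln(T/j)\big)^{1/d}\le C\,C_{\rm good}T^{1-1/d}.$$
Here we used that $(4d\ln(3d^3))^{1/d}$ is bounded and that $\int_0^Tu^{-1/d}\ln(T/u)\,du\le4T^{1-1/d}$.

For the bad regions, (15) and $d<\ln L$ give $r(x_k)\le\Lambda'x_k$ with $(\Lambda')^d=CL$. The steps in question have $x_k\ge\Delta_k/((1+1/d)\Lambda')$. By (b), the sum is at most
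$$2(1+1/d)^{d-1}(\Lambda')^d\,\Sigma\le CB.$$
The initial visits add at most $KM$. This proves the upper bound.

**The lower bound.** Run the rule on $f\equiv0$, and let $\bar n_k$ be its expected number of visits to $\Omega_k$. Since $\sum_k\bar n_k=T$, some $k$ has $\bar n_k\le Tc_k^d/\|c\|_d^d$.

Put $\epsilon=\|c\|_d\,((d+1)T)^{-1/d}$. Raise $f$ to $\epsilon$ on a subset of $\Omega_k$ of sampling probability $\min\{1,(\epsilon/c_k)^d\}$. Every region $\Omega_j$ remains $(0,c_j)$-diluted, and $M\le\epsilon$.

A shape-blind rule behaves identically on the two functions until it samples the raised subset. This happens with probability at most $\bar n_k(\epsilon/c_k)^d\le1/(d+1)$. Otherwise its regret is $T\epsilon$. Hence $\mathbb ER(T)\ge\frac d{d+1}T\epsilon$, which is the stated bound. ∎
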